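# The Exact Leakage Exponent of Backdoor Filtering with Fewer Clients than Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backdoor filters in federated learning occasionally admit a malicious client, and these errors accumulate under continuous training. Wang, Hayase, Fanti and Oh call this *backdoor leakage*. Their guarantee for filtering assumes that the poison covariance is at most $\xi<1$ times the unknown clean covariance. It also requires well-separated means and $\tilde\Omega(d^2/\alpha^3)$ clients per round, where $d$ is the dimension and $\alpha$ the malicious fraction. We ask how rarely the best filter leaks in this model. With $n\le d$ clients, the minimax probability that any malicious client survives a round is
$$\exp\Big\{-n\Big(\frac{1+\xi}{2(1-\xi)}\log\frac1\xi-1\Big)+o(n)\Big\}.$$
An $O(n^3)$-time filter attains this rate without mean separation or robust covariance estimation. Once $d\ge2n$, no amount of separation improves it. We also find the exponent at every ratio $d/n>0$, and for non-Gaussian, non-identical poisons.

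## 1 Introduction

In federated learning (FL), a server trains a model on updates from clients whose data it cannot inspect. A malicious client can plant a backdoor by adding a trigger to some samples and relabeling them. A common defense collects one representation vector from each client and discards the suspicious clients.

Wang et al. [1] observed that such defenses fail under long training, because each round lets a little poison through. Their remedy, shadow learning, trains an early-stopped model on filtered clients. For Gaussian representations, they prove that the SPECTRE filter [2] reduces the malicious fraction to any fixed power of $\alpha$. This needs $n=\tilde\Omega(d^2/\alpha^3)$ clients and a mean separation $\rho\gtrsim\sqrt{\log(1/\alpha)}$.

Two features of FL make that guarantee hard to use. **(1) Rounds are small.** The experiments in [1] have 50 clients per round, and the clean covariance cannot be estimated when $n<d$. **(2) Representations drift.** Earlier rounds need not reveal the current covariance. We therefore ask: *with $n$ clients per round and an unknown covariance, how long can a filter run before it leaks?*

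**Contributions.** We determine the answer to first order in the exponent. It is governed by the variance ratio $\xi$, which appears in [1] only as a side condition.

- We give a filter that removes *every* malicious client except with exponentially small probability (Theorem 1). It discards the most central clients, whereas SPECTRE discards the most outlying ones. The number of clients it needs does not grow with $d$.
- No filter has a better exponent, even one that keeps a single client and has unlimited computation (Theorem 2). This gives the optimal time to the first leak (Corollary 3).
- Every linearly invariant filter on a fixed set of features has a strictly worse exponent (Proposition 5).

### 1.1 Related Work

(1) *Backdoor filtering.* Spectral signatures [3] and SPECTRE [2] look for a mean shift, and Theorem 1 of [1] is the closest prior guarantee. The idea that attackers are too similar to each other underlies FoolsGold [4], and reduced representation variance in backdoored clients is reported in [5]. We know of no earlier optimal leak rate for this model.

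(2) *Clustering with unknown covariance.* Jia and Vempala [6] exploit covariance separation using $\mathrm{poly}(d)$ samples. For equal covariances, Davis, Díaz and Wang [7] use $\tilde O(d)$ samples, or $\tilde O(d^2)$ in polynomial time. Rahmani and Li [8] analyze leverage scores for subspace recovery.

(3) *Invariance.* The use of the triangular group in place of the full linear group is due to Stein [9, 10]. He also showed that a covariance scale factor can be testable when every linearly invariant test is trivial. Pérez-Ortiz et al. [11] prove that the likelihood ratio of a maximal invariant is an optimal e-statistic for amenable groups. Our filter and prior follow this principle. Here the labels are also unknown, and the poison laws do not form a single orbit. Lemmas A.4 and A.5 are the new tools for the latter difficulty.

## 2 Problem Statement

In one round, client $i\in[n]$ uploads $x_i\in\mathbb R^d$. These vectors are the rows of $X$. A subscript $\le k$ selects the first $k$ coordinates or columns. The clients split into a clean set $C$ and a poisoned set $P$, with $\big||P|-\alpha n\big|\le n^{2/3}$. The $x_i$ are independent, and $x_i\sim\mathcal N(\mu_c,\Sigma_c)$ for $i\in C$, with $\Sigma_c\succ0$.

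**Adversarial Model.** Fix $\alpha\in(0,1/2)$ and $\xi\in(0,1)$, and put $a=1-\xi$. We consider two models.

**Assumption 1** (the model of [1]). For $i\in P$, $x_i\sim\mathcal N(\mu_p,\Sigma_p)$ with $\Sigma_p\preceq\xi\Sigma_c$.

**Assumption 2** (individual sub-Gaussian poisons). For some $\mu_p$, every $i\in P$ satisfies $\mathbb Ee^{\langle v,x_i-\mu_p\rangle}\le e^{\xi v^\top\Sigma_cv/2}$ for all $v$.

The second model contains the first. The server knows $\alpha$ and $\xi$, but not $P$, the means or the covariances. The *separation* is $\rho=\|\Sigma_c^{-1/2}(\mu_p-\mu_c)\|$.

**Metrics.** A filter maps $X$ to a set of at least $(1-\tau)n$ clients, where $\tau\in(\alpha,1)$ is fixed. The choice in [1] is $\tau=1.5\alpha$. The filter *leaks* if this set meets $P$. We study the worst-case probability of a leak.

## 3 Design

The *leverage* $h_k(i;X)$ is the $i$-th diagonal entry of the orthogonal projector onto the column space of $X_{\le k}$. It is nondecreasing in $k$. It is unchanged if one invertible lower-triangular map is applied to every $x_i$. Three informal observations motivate the filter.

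**Insight 1: Narrow poison has low leverage.** The leverages sum to $k$, and the two means affect at most two dimensions of the column space. The smaller variance of the poison affects all $k$ dimensions.

**Insight 2: Each feature is worth less than the previous one.** Suppose there are $N$ reference clients, and regress feature $k$ on the earlier features. A share of about $1-k/N$ of a client's residual variance is its own noise, and the rest is estimation error. So a poisoned residual has relative variance about $\xi+ak/N$. To collect all this evidence we use the whole curve $k\mapsto h_k$.

**Insight 3: Suspected clients are useful references.** Under Assumption 1, poisoned rows scaled by $\xi^{-1/2}$ can stand in for clean rows.

### 3.1 The Leverage Profile Filter

Let $n_0=\lceil(1-\alpha)n\rceil$, $j=\lceil n^{3/4}\rceil$ and $m=\lceil n^{2/3}\rceil$. Set
$$(N,w)=(n,\xi^{-1/2})\ \text{ under Assumption 1},\qquad (N,w)=(n_0,0)\ \text{ under Assumption 2},$$
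and let $D=\min(d,N)$.

> **Algorithm 1.**
> 1. Let $R$ be the $n_0+2j$ clients with the largest $h_m(i;X)$.
> 2. Form $X^R$ by multiplying the rows of $X$ outside $R$ by $w$.
> 3. For $i\in R$, compute $s_R(i)=\min_{k\le D}\{h_k(i;X^R)-k/N\}$.
> 4. Keep the $\lceil(1-\tau)n\rceil$ members of $R$ with the largest $s_R(i)$.

Step 1 leaves a few poisoned clients in $R$ on purpose, since they cancel the unknown mean $\mu_p$. The cost is two Gram–Schmidt passes over at most $n$ columns.

## 4 Analysis

Let $n\to\infty$ with $D/N\to\gamma\in(0,1]$. The dimension may grow arbitrarily fast. Define
$$\kappa(\sigma)=\tfrac12\big(\sigma^{-1}-1+\log\sigma\big),\qquad \Phi(\gamma)=\int_0^\gamma\kappa(\xi+at)\,dt .$$
Here $\kappa(\sigma)=\mathrm{KL}(\mathcal N(0,1)\,\|\,\mathcal N(0,\sigma))$. Integration gives
$$\Phi(1)=\frac{1+\xi}{2(1-\xi)}\log\frac1\xi-1 .$$
Theorems 1 and 2 hold under either assumption, with the corresponding $N$.

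**Theorem 1** (Utility guarantee for the filter). *The worst-case leak probability of Algorithm 1 is at most $\exp\{-N\Phi(\gamma)+o(n)\}$.*

**Theorem 2** (Matching lower bound). *Fix $\varepsilon>0$ and a sequence $\rho=\rho_n\ge0$. Suppose that $\rho^2=o(n)$ or $d\ge2n$. For large $n$ there is a prior on instances of separation exactly $\rho$ under which every filter that keeps at least one client leaks with probability at least $\exp\{-N\Phi(\gamma)-\varepsilon n\}$. If $d+\rho^2=O(n)$, the condition numbers of $\Sigma_c$ under this prior can be bounded independently of $n$.*

The proofs are in Appendices A.1 and A.2. The optimal exponent does not depend on the budget $\tau$, and features beyond the first $N$ do not improve it. For $d\ge n$, allowing each attacker its own sub-Gaussian law multiplies the exponent by exactly $1-\alpha$.

**Corollary 3** (Lifetime under drift). *Suppose each round's instance may depend on the history, and let $T$ be the first round that leaks. For Algorithm 1, $T\ge e^{N\Phi(\gamma)-\varepsilon n}$ with probability tending to one. There is a random sequence of instances on which every filter, even one with memory, has $T\le e^{N\Phi(\gamma)+\varepsilon n}$ with probability tending to one.*

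*Proof.* The first claim is a union bound. For the second, draw the instances independently from the prior of Theorem 2, with $\varepsilon/2$ in place of $\varepsilon$. The leak bound then holds conditionally on any history. ∎

The next corollary replaces the sample size and separation conditions of [1, Theorem 1].

**Corollary 4** (A dimension-free number of clients). *Consider Assumption 1 with each client poisoned independently with probability $\alpha$, as in [1]. For every $\varepsilon>0$ there is $g=g(\alpha,\xi,\varepsilon)$ such that the following holds for all $n\ge g$, $d\ge2g$ and $\rho\ge0$. A polynomial-time filter discards at most $1.5\alpha n$ clients and, with probability $9/10$, leaves a poisoned fraction of at most $\varepsilon$.*

*Proof.* Split the clients into groups with sizes in $[g,2g)$. On a group of size $s$, run Algorithm 1 with $\tau=1.5\alpha$ on the first $s$ coordinates. By Hoeffding's inequality and Theorem 1, the group leaks with probability at most some $\delta(s)\to0$. The expected poisoned fraction is thus at most $\sup_{s\ge g}\delta(s)$. Make this at most $\varepsilon/10$ and apply Markov's inequality. ∎

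The constant $g$ depends on $\xi$, whereas the bound in [1] is uniform over $\xi<1$ and also covers small $d$.

Finally, the whole leverage curve is needed. Call a filter *$k$-invariant* if it reads only $X_{\le k}$ and is unchanged by invertible linear maps of $\mathbb R^k$. An example is whitening these features with an affine-equivariant robust estimate and then applying SPECTRE's score.

**Proposition 5** (One whitening is not enough). *If $k/N\to t\in(0,1)$, every $k$-invariant filter has worst-case leak probability at least $e^{-N\phi(t)-o(n)}$, where*
$$\phi(t)=\tfrac12\big[\log(\xi+at)-(1-t)\log\xi\big]<\Phi(t).$$
*If $k\ge n$, that probability is at least $1/n$.*

As $\xi\to1$, $\max_t\phi(t)\sim a^2/16$ while $\Phi(1)\sim a^2/12$. The proof is in Appendix A.3.

## 5 Conclusion

In the model of [1], leakage under arbitrary drift is unavoidable, and the best filter postpones it for $e^{N\Phi(\gamma)+o(n)}$ rounds. Our results are asymptotic. The $o(n)$ term need not be small at $n=50$, and we report no experiments. The lower bound concerns the admission of a malicious client, which need not by itself implant a backdoor. The guarantee relies on $\xi<1$, and by Theorem 2 separation cannot replace this condition when $d\ge2n$.

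## Appendix A: Complete Proofs

An event is *overwhelming* if it fails with probability $e^{-\omega(n)}$, uniformly over instances. The constant $c>0$ may change between lines, and $n$ is large throughout. A vector $y$ is *$s$-sub-Gaussian* if $\mathbb Ee^{\langle v,y\rangle}\le e^{s\|v\|^2/2}$ for all $v$. We use four standard facts.

**(F1)** [12] If $y$ is $s$-sub-Gaussian and $0\le\beta_k<1/s$, then $\mathbb E\exp(\frac12\sum\beta_ky_k^2)\le\prod(1-s\beta_k)^{-1/2}$.

**(F2)** [13] A 1-Lipschitz function of a standard Gaussian matrix deviates from its mean by $t$ with probability at most $2e^{-t^2/2}$. For size $p\times q$ with $p\ge q$, we have $\mathbb E\sigma_{\min}\ge\sqrt p-\sqrt q$ and $\mathbb E\sigma_{\max}\le\sqrt p+\sqrt q$.

**(F3)** If $\Pi$ projects onto a uniformly random $k$-dimensional subspace of $\mathbb R^p$ and $J\subseteq[p]$ is fixed, then
$$\Pr\Big(\Big|\frac1{|J|}\sum_{i\in J}\Pi_{ii}-\frac kp\Big|\ge t\Big)\le2e^{-cp|J|t^2}.$$
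This is concentration on $SO(p)$ [14, Chapter 5], since the sum is a $2\sqrt{|J|}$-Lipschitz function of the rotation.

**(F4)** [15] Shifting a centered Gaussian cannot increase its mass on a symmetric convex set.

### A.1 Proof of Theorem 1

Call $R$ *admissible* if $|C\setminus R|<j$ and $j\le|R\cap P|<4j$. There are at most $(n+1)^{5j}=e^{o(n)}$ admissible sets. This lets us treat $R$ as fixed, although it depends on the data.

**Lemma A.1** (Screening). *With overwhelming probability, Step 1 returns an admissible set.*

**Lemma A.2** (Clean clients pass). *With overwhelming probability, for every admissible $R$, all but $o(n)$ clients $i\in R\cap C$ have $s_R(i)>-n^{-1/5}$.*

**Lemma A.3** (Poisoned clients fail). *Uniformly over instances, fixed admissible $R$ and $i\in R\cap P$,*
$$\Pr\big(s_R(i)>-n^{-1/5}\big)\le e^{-N\Phi(\gamma)+o(n)}.$$

On the events of the first two lemmas, at least $(1-\alpha)n-o(n)$ members of $R$ score above $-n^{-1/5}$. Since $\tau>\alpha$, every kept client does. A union bound of Lemma A.3 over $(R,i)$ proves the theorem. ∎

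#### A.1.1 Proof of Lemma A.1

By triangular invariance, assume $\Sigma_c=I$. Truncate all vectors to $\mathbb R^m$. Let $z_i$ be $x_i$ minus $\mu_c$ or $\mu_p$ as appropriate, and let $Z_I$ have rows $(z_i)_{i\in I}$. Put $r=\lceil n^{1/3}\rceil$ and fix $\xi<\theta_1<\theta_2<1$.

We claim that, with overwhelming probability, the following hold for all $I\subseteq P$ and $J\subseteq C$ of size $j$.

1. Fewer than $r$ eigenvalues of $Z_I^\top Z_I$ exceed $\theta_1j$.
2. Fewer than $r$ eigenvalues of $Z_{[n]}^\top Z_{[n]}$ exceed $2n$.
3. Fewer than $r$ eigenvalues of $Z_J^\top Z_J$ are below $\theta_2j$.

For (1), the sum of the top $r$ eigenvalues is the maximum of $\|Z_IU\|_F^2$ over $U\in\mathbb R^{m\times r}$ with $\|U\|\le1$. This ball has an $\eta$-net of size at most $(3/\eta)^{mr}$, and restricting to the net loses at most a factor $(1-\eta)^2$. For fixed $U$, the entries of $Z_IU$ form a $\xi$-sub-Gaussian vector in $\mathbb R^{rj}$. For small fixed $\eta$, (F1) bounds the failure probability by $(3/\eta)^{mr}e^{-crj}$. This is at most $e^{-crj/2}$, because $m=o(j)$. The same argument gives (2).

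For (3), $\min_{U^\top U=I_r}\|Z_JU\|_F$ is 1-Lipschitz, and its square is the sum of the bottom $r$ eigenvalues. By (F2) its mean is at least $\sqrt r(\sqrt j-\sqrt m)$, and (3) fails with probability at most $2e^{-crj}$. Since $rj\ge n^{13/12}$, a union bound over at most $4^n$ pairs proves the claim.

Write $S_I=\sum_{i\in I}x_ix_i^\top$ and $S=S_{[n]}$, which is almost surely invertible. Intersect the three good eigenspaces with $\{\mu_c,\mu_p\}^\perp$. This gives a subspace of codimension at most $3r$ on which
$$v^\top(S_J-S_I)v\ge\delta\,v^\top Sv,\qquad\delta=(\theta_2-\theta_1)j/(2n).$$
So $S^{-1/2}(S_J-S_I)S^{-1/2}$ has at least $m-3r$ eigenvalues that are at least $\delta$. All its eigenvalues are at least $-1$. Taking the trace,
$$\sum_{i\in J}h_m(i;X)-\sum_{i\in I}h_m(i;X)\ge\delta(m-3r)-3r>0,$$
because $\delta m\asymp n^{5/12}$.

Now $j\le|R|-|C|\le3j$, so $|R\cap P|\ge j$. If $|C\setminus R|\ge j$, we could choose $I\subseteq R\cap P$ and $J\subseteq C\setminus R$, contradicting the last display. Hence $|C\setminus R|<j$, and then $|R\cap P|<4j$. ∎

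#### A.1.2 Proof of Lemma A.2

Assume $\Sigma_c=I$. Fix an admissible $R$ and a multiple $k$ of $j$ with $6j\le k\le D$. Condition on the rows in $E=(R\cap P)\cup(C\setminus R)$, of which there are at most $5j-2$. Choose $k'=k-5j$ orthonormal vectors in $\mathbb R^k$ orthogonal to the truncations of these rows, of $\mu_c$ and of $\mu_p$.

Multiply $X^R_{\le k}$ by these vectors, and let $\Pi$ project onto the column space of the product. Then $h_k(i;X^R)\ge\Pi_{ii}$. In the product, the rows in $E$ vanish, and the rows in $R\cap C$ form a standard Gaussian matrix $G_1$.

Under Assumption 2 the other rows vanish too. So $\Pi$ is a uniform projector of rank $k'$ in dimension $N'=|R\cap C|$.

Under Assumption 1 the other rows form $G_2\Gamma^{1/2}$, where $G_2$ is an independent standard Gaussian matrix and $\Gamma\preceq I$. We use a monotonicity argument as in [16]. With $S_2=\Gamma^{1/2}G_2^\top G_2\Gamma^{1/2}$, the block of $\Pi$ indexed by $R\cap C$ is
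$$\lim_{\epsilon\downarrow0}\Big[I-\big(I+G_1(S_2+\epsilon I)^{-1}G_1^\top\big)^{-1}\Big].$$
By rotation invariance of $G_1$, its law is unchanged if $S_2$ is replaced by the diagonal matrix of its ordered eigenvalues. These are at most the ordered eigenvalues of $G_2^\top G_2$. The block can therefore be coupled to dominate its version for $\Gamma=I$ in the Loewner order. That version comes from a uniform projector of rank $k'$ in dimension $N'=n-|E|$.

In both cases $|N'-N|<5j$, so $k'<N'$. By (F3), for $J\subseteq R\cap C$ of size $m$,
$$\Pr\Big(\frac1m\sum_{i\in J}h_k(i;X^R)\le\frac{k-6j}{N'}\Big)\le2e^{-cmj^2/n}\le2e^{-cn^{7/6}}.$$
Take a union bound over $R$, $J$ and $k$. For each $R$ and $k$, fewer than $m$ members of $R\cap C$ then have $h_k\le(k-6j)/N'$. By monotonicity in $k$, all but $mn/j=o(n)$ members satisfy $h_k\ge(k-7j)/N'$ for every $k\le D$. Their scores are at least $-O(j/n)>-n^{-1/5}$. ∎

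#### A.1.3 Two lemmas on Gaussian references

For a matrix $Y$ whose first $k$ columns are linearly independent, define
$$u_k(y;Y)=y_{\le k}^\top(Y_{\le k}^\top Y_{\le k})^{-1}y_{\le k},\qquad u_0=0.$$
This is the least squared norm of a coefficient vector that expresses $y_{\le k}$ through the rows of $Y_{\le k}$. It is nondecreasing in $k$. In this subsection $G$ is a standard Gaussian matrix with $p$ rows, and $y$ is fixed.

**Lemma A.4** (Moment inequality). *Let $K<p$, let $\beta_1,\dots,\beta_K\ge0$ and $\beta_{K+1}=0$, and write $u_k=u_k(y;G)$. Then*
$$\mathbb E\prod_{k=1}^K\Big(\frac{1+\beta_ku_k}{1+\beta_{k+1}u_k}\Big)^{(p-k-1)/2}\le\exp\Big(\frac12\sum_{k=1}^K\beta_ky_k^2\Big).$$

*Proof.* Condition on the first $k-1$ columns of $G$ and regress column $k$ on them. Let $\hat b$ be the coefficient vector and $W$ the residual sum of squares. Block inversion gives $u_k=u_{k-1}+V^2/W$, where $V=y_k-\hat b^\top y_{\le k-1}$. Conditionally, $V\sim\mathcal N(y_k,u_{k-1})$ and $W\sim\chi^2_{p-k+1}$ are independent.

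Put $s_k=(p-k-1)/2$. The density of $W$ is proportional to $x^{s_k}e^{-x/2}$. Hence, for $t\ge0$,
$$\mathbb E(1+t/W)^{s_k}=e^{t/2}\Pr(W\ge t)\le e^{t/2}.$$
With $\theta=\beta_k/(1+\beta_ku_{k-1})$, the conditional expectation satisfies
$$\mathbb E\Big(\frac{1+\beta_ku_k}{1+\beta_ku_{k-1}}\Big)^{s_k}=\mathbb E\Big(1+\frac{\theta V^2}W\Big)^{s_k}\le\mathbb Ee^{\theta V^2/2}=(1+\beta_ku_{k-1})^{1/2}e^{\beta_ky_k^2/2}.$$
Since $s_{k-1}=s_k+\frac12$, the factor $(1+\beta_ku_k)^{s_k}(1+\beta_ku_{k-1})^{-s_{k-1}}$ has conditional mean at most $e^{\beta_ky_k^2/2}$. The product of these factors is the product in the statement. ∎

**Lemma A.5** (Shifting the references does not help). *Fix $B\in\mathbb N$ and $\gamma'<1$. Let $0<k_1<\dots<k_B\le\gamma'p$ and $r_1,\dots,r_B>0$. For every fixed matrix $M$,*
$$\Pr\big(u_{k_b}(y;G+M)\ge r_b\ \forall b\big)\le(3p^4)^{B^2}\Pr\Big(u_{k_b}(y;G)\ge\frac{r_b}{(1+1/p)^2}\ \forall b\Big)+e^{-\omega(p)},$$
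*uniformly in $M$, $y$, $(k_b)$ and $(r_b)$.*

*Proof.* The event is not convex in $G$. We cover it by polynomially many symmetric convex events.

Rotate within each block of columns $(k_{b-1},k_b]$, with $k_0=0$, so that $y_{\le k_B}$ is supported on $k_1,\dots,k_B$. Call these entries $\bar y\in\mathbb R^B$, and call the corresponding columns $\bar Y=\bar G+\bar M$. Condition on all other columns. Let $\Pi_b$ project onto the orthogonal complement of the conditioned columns with index below $k_b$. These projectors are nested and have ranks $\nu_b=p-k_b+b\ge(1-\gamma')p$.

For any $Y$, we have $1/u_k=\min\{\|Y_{\le k}v\|^2:v^\top y_{\le k}=1\}$. Therefore
$$\frac1{u_{k_b}}=\min_{\lambda\in\Lambda_b}\|\Pi_b\bar Y\lambda\|^2,\qquad\Lambda_b=\{\lambda\in\mathbb R^b\times\{0\}:\lambda^\top\bar y=1\}.\tag{1}$$
If some $\Lambda_b$ is empty, so is the event.

Define a norm by $|\lambda|_b^2=\nu_b\|\lambda\|^2+\|\Pi_b\bar M\lambda\|^2$. We claim that, except with probability $e^{-\omega(p)}$,
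$$p^{-2}|\lambda|_b\le\|\Pi_b\bar Y\lambda\|\le p\,|\lambda|_b\quad\text{for all }\lambda\text{ and }b.\tag{2}$$
The upper bound holds when $\|\bar G\|\le p$, which fails with probability at most $e^{-cp^2}$. For the lower bound, take $|\lambda|_b=1$.

- If $\|\lambda\|\le1/(2p)$, then $\|\Pi_b\bar M\lambda\|\ge0.9$, while $\|\bar G\lambda\|\le1/2$ on the event $\|\bar G\|\le p$.
- Otherwise, $\Pi_b\bar Y\lambda$ has $\nu_b$ independent coordinates with densities at most $p$. Its norm is at most $2p^{-2}$ with probability at most $(4/p)^{\nu_b}$.

A $p^{-3}$-net of the unit sphere of $|\cdot|_b$ has polynomial size. A union bound over it, together with the upper bound, proves (2).

Suppose (2) holds and $u_{k_b}\ge r_b$. The minimizer in (1) then has $|\lambda|_b\le p^2r_b^{-1/2}$. This part of $\Lambda_b$ has a net of mesh $p^{-2}r_b^{-1/2}$ and size at most $(3p^4)^B$, chosen without reference to $\bar G$. Some net point $\lambda^{(b)}$ satisfies
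$$\|\Pi_b\bar Y\lambda^{(b)}\|\le(1+1/p)\,r_b^{-1/2}.$$
For each tuple of net points, these $B$ inequalities define a symmetric convex set of matrices $\bar Y$. By (F4), its probability is at most
$$\Pr\Big(\min_{\lambda\in\Lambda_b}\|\Pi_b\bar G\lambda\|^2\le(1+1/p)^2/r_b\ \ \forall b\Big).$$
By rotation invariance, this depends on the nested projectors only through their ranks. By (1) with $M=0$, it equals the probability on the right side of the lemma. Summing over tuples finishes the proof. ∎

#### A.1.4 Proof of Lemma A.3

*Choosing references.* Under Assumption 2, normalize $\Sigma_c=I$ and let $Y$ consist of the rows in $R\cap C$.

Under Assumption 1 we may take $\Sigma_p\succ0$. Indeed,
$$h_k(i;X)=\sup_{\epsilon>0}\,x_{i,\le k}^\top(X_{\le k}^\top X_{\le k}+\epsilon I)^{-1}x_{i,\le k}$$
is lower semicontinuous, so our event is open in $X$. By the portmanteau theorem, a uniform bound for $(1-\epsilon)\Sigma_p+\epsilon\xi\Sigma_c$ passes to $\Sigma_p$. Now normalize $\Sigma_p=\xi I$, so that $\Sigma_c\succeq I$. Let $Y$ consist of the rows of $X^R$ outside $R\cap P$. Each has covariance $\Sigma_c$, $\Sigma_c/\xi$ or $I$.

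In both cases, $Y$ has $p=N+O(j)$ independent Gaussian rows with covariances at least $I$. So we can write $Y=G+M$, where $G$ is standard Gaussian and independent of $M$ and of the rows in $R\cap P$.

*Removing the mean.* Let $A=(R\cap P)\setminus\{i\}$ and $y=x_i-|A|^{-1}\sum_{l\in A}x_l$. Then $y$ is $\xi_n$-sub-Gaussian with $\xi_n=\xi j/(j-1)$.

The vector $x_{i,\le k}$ is a combination of the other rows of $X^R_{\le k}$, with squared coefficient norm $u'=u_k(y;Y)+1/|A|$. Leverage is the least such squared norm when row $i$ may also be used. Give weight $u'/(1+u')$ to row $i$ and the remaining weight to this combination. This yields
$$h_k(i;X^R)\le\frac{u'}{1+u'}.$$

Fix $0<\gamma'<\gamma$ and $B\in\mathbb N$. Put $k_b=\lfloor b\gamma'p/B\rfloor$ and $u^*(t)=t/(1-t)$. The event $s_R(i)>-n^{-1/5}$ implies
$$u_{k_b}(y;Y)\ge u^*(b\gamma'/B)-o(1)\quad\text{for all }b.$$
Apply Lemma A.5 conditionally on $(M,y)$, and use monotonicity of $u_k$ between grid points. We obtain
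$$\Pr\big(s_R(i)>-n^{-1/5}\big)\le e^{o(n)}\Pr\big(u_k(y;G)\ge\underline u(k/p)\ \ \forall k\le k_B\big)+e^{-\omega(n)},\tag{3}$$
where $\underline u=(u^*-\eta)_+$ and $\eta=O_{\gamma'}(1/B)$.

*Computing the exponent.* Write $\sigma=\xi+at$ and set
$$\beta(t)=\frac{a(1-t)^2}{\xi+at^2}.$$
This function is decreasing on $[0,1]$, and expansion gives
$$1+\beta u^*=\frac{\sigma}{\xi+at^2},\qquad1-\xi\beta=\frac{\sigma^2}{\xi+at^2}\ge\xi^2.\tag{4}$$
Use Lemma A.4 with $K=k_B$ and $\beta_k=\beta(k/p)$ for $k\le K$. Averaging over $y$ with (F1), the product has mean at most $\prod_k(1-\xi_n\beta_k)^{-1/2}$. Each factor is nondecreasing in $u_k$, because $\beta_k\ge\beta_{k+1}$.

By Markov's inequality and convergence of Riemann sums, the probability on the right of (3) is at most $e^{-p\,\mathcal I(\underline u)+o(n)}$, where
$$2\mathcal I(u)=\int_0^{\gamma'}\Big[(1-t)\frac{-\beta'u}{1+\beta u}+\log(1-\xi\beta)\Big]dt+(1-\gamma')\log\big(1+\beta(\gamma')u(\gamma')\big).$$
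As $B\to\infty$, $\mathcal I(\underline u)\to\mathcal I(u^*)$. Let $f=\log(1+\beta u^*)$, so that $f(0)=0$ and
$$\frac{-\beta'u^*}{1+\beta u^*}=\frac{\beta\,(u^*)'}{1+\beta u^*}-f'.$$
Integrating $(1-t)f'$ by parts cancels the boundary term. Then (4) gives
$$2\mathcal I(u^*)=\int_0^{\gamma'}\Big[\frac{(1-t)\beta\,(u^*)'}{1+\beta u^*}+\log\frac{1-\xi\beta}{1+\beta u^*}\Big]dt=\int_0^{\gamma'}\Big[\frac{1-\sigma}\sigma+\log\sigma\Big]dt=2\Phi(\gamma').$$
Let $n\to\infty$, then $B\to\infty$, then $\gamma'\uparrow\gamma$. ∎

### A.2 Proof of Theorem 2

We replace one poisoned client by a clean one and bound the likelihood ratio. The prior makes each feature depend strongly on earlier features, which forces the regression of Insight 2 on every filter.

*Instances.* Fix a set $P'$ of $\lceil\alpha n\rceil-1$ clients, and let $V=[n]\setminus P'$. For a random strictly upper-triangular matrix $F$, specified below, put
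$$U=I-F,\qquad\Sigma_c=(UU^\top)^{-1},\qquad\mu_c=0,\qquad\mu_p=\rho e_d.$$
The separation is $\rho\|U^\top e_d\|=\rho$.

Under Assumption 1, clients in $P'$ draw from $\mathcal N(\mu_p,\xi\Sigma_c)$. Under Assumption 2, they send $\mu_p$. For $i\in V$, let $\mathbb P_i$ be the law in which client $i$ draws from $\mathcal N(\mu_p,\xi\Sigma_c)$ and the rest of $V$ is clean. Let $\mathbb P_0$ be the law in which all of $V$ is clean. These laws are averaged over $F$. The prior also chooses $i$ uniformly.

*Change of measure.* Let $\mathcal L_i=\log(d\mathbb P_0/d\mathbb P_i)$, as a function of the observed data. Let $\mathcal A_i$ be the event that the filter keeps a member of $P'\cup\{i\}$. Some $\mathcal A_i$ always occurs, so for every $t$,
$$\frac1{|V|}\sum_{i\in V}\mathbb P_i(\mathcal A_i)\ge e^{-t}\Big(\frac1n-\max_i\mathbb P_0(\mathcal L_i>t)\Big).\tag{5}$$

To compute $\mathcal L_i$ under Assumption 1, replace each row $x$ in $P'$ by $(x-\mu_p)/\sqrt\xi$. Under Assumption 2, delete these rows. Call the result $X$. It has $N'=N+O(1)$ rows and satisfies $X=Z+XF$, with $Z$ independent of $F$. Under $\mathbb P_0$, $Z$ is standard Gaussian. Under $\mathbb P_i$, its $i$-th row is instead $\mathcal N(\rho e_d,\xi I)$.

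*The law of $F$.* Fix a large integer $L$. Let $k_b=\lfloor bN'/(L+\frac12)\rfloor$ for $0\le b\le L+1$. Assign column $k$ to the largest $b$ with $k_b<k$. The first $k_b$ entries of that column of $F$ are independent $\mathcal N(0,v_b/n)$, and the rest are zero. Columns are independent, and we choose the $v_b$ below.

Put $A_b=I+(v_b/n)X_{\le k_b}X_{\le k_b}^\top$, with $A_0=I$. Given the earlier columns, column $X_k$ has law
$$\mathcal N(0,A_b)\ \text{ under }\mathbb P_0,\qquad\mathcal N\big(\rho\mathbf 1_{k=d}\,e_i,\ A_b-ae_ie_i^\top\big)\ \text{ under }\mathbb P_i.$$
Let $p_k=(A_b^{-1})_{ii}\le1$ and $\zeta_k=e_i^\top A_b^{-1}X_k/\sqrt{p_k}$. Under $\mathbb P_0$, $\zeta_k$ is standard normal given the earlier columns. After whitening by $A_b$, the two laws differ in one direction only. Hence $\mathcal L_i=\sum_k\ell_k$, where
$$\ell_k=\kappa(1-ap_k)+\frac{ap_k}{2(1-ap_k)}(\zeta_k^2-1)\quad(k<d),\qquad\ell_d\le\frac{\zeta_d^2+\rho^2p_d}\xi.\tag{6}$$

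*Bounding $p_k$.* Consider $b\ge1$ with $k_b<d$. Let $\Pi^{(b)}$ project onto the orthogonal complement of the columns of $Z_{\le k_b}$. Let $U_b$ be the leading $k_b\times k_b$ block of $U$. Each $k_b$ is at distance of order at least $n/L$ from $N'$. By (F2) and (F3), the following hold for all such $b$, with $\mathbb P_0$-probability $1-e^{-cn}$.

- The nonzero singular values of $Z_{\le k_b}$ are at least $c_L\sqrt n$.
- $\Pi^{(b)}_{ii}\le1-k_b/N'+1/L$ if $b\le L$, and $\Pi^{(L+1)}=0$.
- $\|U_b\|\le K_b$, for a constant $K_b$ depending only on $L$ and $v_1,\dots,v_{b-1}$.

Choose successively $v_b=K_b^2/(c_L^2\delta_b)$, where
$$\delta_b=\frac1L\quad(b\le L),\qquad\delta_{L+1}=\frac{n}{L(n+d+\rho^2)}.$$
Since $Z_{\le k_b}=X_{\le k_b}U_b$, we get $A_b\succeq I+\delta_b^{-1}(I-\Pi^{(b)})$. Thus $p_k\le\Pi^{(b)}_{ii}+\delta_b$, and
$$p_k\le(1-k/N')_++\frac3L\quad(k\le k_{L+1}),\qquad\sum_{k>k_{L+1}}p_k\le\frac nL,\qquad\rho^2p_d\le\frac nL.$$
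The last bound is immediate if $\rho^2=o(n)$. If $d\ge2n$, it holds because $d>k_{L+1}$.

*Conclusion.* The map $x\mapsto\kappa(1-ax)$ is increasing and Lipschitz on $[0,1]$, and it vanishes at $0$. So the $\kappa$ terms in (6) sum to at most $N\Phi(\gamma)+O_\xi(n/L)$.

The terms in $\zeta_k^2-1$ form a martingale with bounded predictable coefficients. On the event above, the squared coefficients sum to $O(n)$. We have $\mathbb Ee^{s(\zeta^2-1)}\le e^{2s^2}$ for $0\le s\le1/4$. The resulting exponential supermartingale shows that, on this event, these terms sum to more than $n/L$ with probability at most $e^{-cn}$. Also $\Pr(\zeta_d^2>n/L)\le e^{-cn}$.

For large $L$, therefore,
$$\mathbb P_0\big(\mathcal L_i>N\Phi(\gamma)+\varepsilon n/2\big)\le e^{-cn},$$
and (5) proves the leak bound.

If $d+\rho^2=O(n)$, all $v_b$ are bounded. By (F2), a large constant $K$ gives $\Pr(\|F\|>K)\le e^{-(\Phi(1)+\varepsilon+1)n}$. Conditioning the prior on $\|F\|\le K$ thus preserves the leak bound. Since $F^{L+2}=0$, both $\|U\|$ and $\|U^{-1}\|$ are then bounded. ∎

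### A.3 Necessity of the leverage profile

We prove Proposition 5 using the instances of Appendix A.2 with $F=0$ and $\rho=0$. A $k$-invariant filter depends only on the column space of $X_{\le k}$. So (5) holds with the likelihood ratio of that subspace.

If $k\ge n$, the subspace is almost surely constant, and (5) gives the bound $1/n$.

Now let $k/N\to t\in(0,1)$. The span of $k$ independent $\mathcal N(0,\Omega)$ vectors in $\mathbb R^{N'}$ has density
$$(\det\Omega)^{-k/2}\det(Q^\top\Omega^{-1}Q)^{-N'/2}$$
relative to the uniform law, where $Q$ is an orthonormal basis of the span [17]. With $\Omega=I-ae_ie_i^\top$, this gives
$$\mathcal L_i=\frac k2\log\xi+\frac{N'}2\log\Big(1+\frac a\xi\,h_k(i;X)\Big).$$
By (F3), $h_k(i;X)\le t+o(1)$ with $\mathbb P_0$-probability $1-o(1/n)$. On that event $\mathcal L_i\le N\phi(t)+o(n)$, and (5) gives the claimed bound.

Finally, $\Phi(0)=\phi(0)=0$, and $\Phi'(t)-\phi'(t)=\kappa\big((\xi+at)/\xi\big)>0$ for $t>0$. Hence $\phi(t)<\Phi(t)$. ∎
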